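# A Converse to Information-Theoretic Generalization Bounds for Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential conditional mutual information (SCMI) bounds show that a learner generalizes on adaptively collected data if its losses reveal little about which observations were selected. However, such bounds give only sufficient conditions, and for i.i.d. data their converses are false in general. We prove that adaptivity restores the converse. Fix a learner, a bounded loss and a sequential supersample law. Up to a logarithmic factor, the largest generalization gap among the adaptive environments that produce this law equals a causal rate–distortion integral of the learner's loss differences. The logarithm is necessary up to a log log factor. For binary losses, it follows that a deterministic learner generalizes uniformly over adaptive processes if and only if its worst-case SCMI is sublinear. No interpolation assumption or hypothesis class is involved. For symmetric learners, we also obtain a converse to the batch CMI bound and show that generalization under adaptive sampling is closed under ensembles, which is false under i.i.d. sampling.

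## 1 Introduction

Information-theoretic generalization bounds [1, 2] explain the behavior of a particular algorithm by the information it retains about its data. The conditional mutual information (CMI) framework [3] measures this information on a supersample: one member of each pair is selected for training, and one asks how much the output reveals about the selectors. Futami and Fujisawa [4] extended the framework to data whose distribution reacts to the past. Their sequential CMI (SCMI) bounds the gap between holdout and training risk in online learning, active learning and bandits.

A basic question is whether low information is the only way to generalize. For i.i.d. data it is not: there are learners that generalize although their information is large [5, 6]. The converses known for a fixed learner and a fixed loss assume zero training error [7–9]. In the sequential setting, [4] gives examples in which its bounds have the right order, but no converse for a general learner.

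Adaptivity changes the problem. Suppose the observations are bits, and the loss in round $t$ records disagreement with the observation of round $t+1$. On independent fair bits, both the gap and the SCMI vanish. Yet a process that repeats every odd observation creates a constant gap. The learner was storing information that independent sampling never exposed. We show that an adaptive environment can expose such information whatever the learner does to conceal it.

Our main result, Theorem 2, compares two quantities for a fixed learner and a fixed supersample law. The first is the largest gap over environments that have a private state but produce exactly this law. The second is the cost of describing the learner's loss differences to a decoder that sees the data causally. The two agree up to a logarithmic factor. The lower bound constructs one random message that serves both as a description of the losses and as the private state of an environment. The more the description costs, the more the learner overfits in that environment.

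Section 4 applies this result to the worst case over processes. For binary losses, the worst-case gap $g$ and the worst-case cumulative SCMI $J$ satisfy
$$J/n\ \lesssim\ g\ \lesssim\ \sqrt{J/n},$$
and both ends are attained. Section 5 treats learners that ignore the order of their data. It gives a converse for batch CMI without interpolation, and shows that any ensemble of boundedly many such learners generalizes under adaptive sampling if its members do.

## 2 Preliminaries

Random elements take values in standard Borel spaces, all maps are measurable, and logarithms are natural. Superscripts denote prefixes, as in $Z^t=(Z_1,\dots,Z_t)$. We write $\omega(x)=x\log(e/x)$, which is increasing on $[0,1]$.

A *learner* is a map $\mathcal A:\mathcal Z^n\to\mathcal W$ with output $W=\mathcal A(Z^n)$. Round $t$ is scored by a loss $\ell_t:\mathcal W\times\mathcal Z\to[0,1]$. A terminal predictor has $\ell_t=\ell$. The online setting of [4] has $W=(W_1,\dots,W_n)$ and $\ell_t(W,z)=\ell(W_t,z)$. A learner with private randomness is covered by letting $W$ be the law of its output and $\ell_t$ the mean loss. The loss is *binary* if every $\ell_t$ takes values in $\{0,1\}$.

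A *process* $P$ is a sequence of kernels $P_t(\cdot\mid Z^{t-1})$. Its sequential generalization gap and the worst-case gap are
$$\mathrm{Err}(P)=\frac1n\sum_{t=1}^n\mathbb E\Big[\int\ell_t(W,z)\,P_t(dz\mid Z^{t-1})-\ell_t(W,Z_t)\Big],\qquad \mathrm{Gap}(\mathcal A)=\sup_P|\mathrm{Err}(P)|.$$

An *experiment* $\mathcal E$ consists of rows $\widetilde Z_t=(Z_{t,0},Z_{t,1})$, selectors $U_t\in\{0,1\}$ and conditioning variables $G_0,\dots,G_n$. We require that $G_{t-1}$ determines $\widetilde Z_t$, that $G_t$ determines $(G_{t-1},U_t)$, and that $U_t$ is uniform given $G_{t-1}$. The learner receives $Z_t=Z_{t,U_t}$. Put
$$\varepsilon_t=2U_t-1,\qquad L_t^+=\ell_t(W,Z_{t,0}),\qquad L_t^-=\ell_t(W,Z_{t,1}),\qquad D_t=L_t^+-L_t^- .$$
The loss difference $D_t$ is a function of $G_n$ and may depend on later rounds. The *cumulative SCMI* is
$$J(\mathcal E)=\sum_{t=1}^n I(D_t;U_t\mid G_{t-1}).$$

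Two experiments are of particular interest. In the *batch experiment*, the $2n$ entries are i.i.d. and $G_t=(\widetilde Z^n,U^t)$. In the experiment $\mathcal E_P$ of a process, row $t$ consists of two fresh draws from $P_t(\cdot\mid Z^{t-1})$, with $G_{t-1}=(\widetilde Z^t,U^{t-1})$ and $G_n=(\widetilde Z^n,U^n)$. Given $Z^n$, the unselected entry of row $t$ then has law $P_t(\cdot\mid Z^{t-1})$, so
$$\mathrm{Err}(P)=\frac1n\sum_{t=1}^n\mathbb E[\varepsilon_tD_t].\tag{1}$$

**Theorem 1 (Two-coordinate SCMI bound [4]).** For every process, $|\mathrm{Err}(P)|\le\sqrt{2J(\mathcal E_P)/n}$.

This is stated in [4] for online learners. In the present generality it follows from (1) and Lemma 2(b) in Appendix A. The main text of [4] conditions only on the selected past and the current row. Since $U_t$ is independent of $G_{t-1}$, that local SCMI is at most $J$, so our converses apply to it as well.

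## 3 General Converse for Sequential Conditional Mutual Information

### 3.1 Proposed setting: hidden histories and causal codes

The holdout risk depends on what the environment knows when it generates an observation, and the law of the data does not determine this.

A *hidden history* for $\mathcal E$ is a sequence $F=(F_0,\dots,F_n)$, defined on an extension of the probability space, such that $F_t$ determines $G_t$ and all earlier $F_s$. The joint law of the rows, selectors and losses is unchanged. Given $F_{t-1}$, however, the selector may have a bias
$$b_t=\mathbb E[\varepsilon_t\mid F_{t-1}].$$
The training loss is $(L_t^++L_t^-)/2-\varepsilon_tD_t/2$. The mean loss on a fresh draw from $\mathrm{Law}(Z_t\mid F_{t-1})$ is the same expression with $b_t$ in place of $\varepsilon_t$. The generalization gap under $F$ is therefore
$$\mathrm{Err}(F)=\frac1{2n}\sum_{t=1}^n\mathbb E[(\varepsilon_t-b_t)D_t]=\frac1{2n}\sum_{t=1}^n\mathbb E\,\mathrm{Cov}(\varepsilon_t,D_t\mid F_{t-1}).\tag{2}$$
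For $\delta\in(0,1]$, define the *hidden gaps*
$$\Gamma_\delta(\mathcal E)=\sup\Big\{|\mathrm{Err}(F)|:\ \frac1n\sum_{t=1}^n\mathbb E\,b_t^2\le\delta\Big\},\qquad \Gamma(\mathcal E)=\Gamma_1(\mathcal E).$$

A hidden history may be correlated with future data. The next lemma shows that it is nevertheless an ordinary causal environment with a random seed.

**Lemma 1.** For every hidden history $F$, there are a random seed $\xi$ and processes $P^\xi$ whose mixture is the law of $Z^n$, such that $\mathrm{Err}(F)=\mathbb E_\xi\,\mathrm{Err}(P^\xi)$. Consequently,
$$\sup_{\mathcal E}\Gamma(\mathcal E)\le\mathrm{Gap}(\mathcal A)\le2\sup_P\Gamma(\mathcal E_P).$$

We now define the information measure. A *causal code* is a finite-valued message $M$, drawn from a kernel given $G_n$, together with real-valued decoders $\phi_t(M,G_{t-1})$. The decoder sees the message, the past and the current row, but not the current selector. With $\psi(x)=\min\{x^2,1\}$, set
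$$C(\lambda)=\inf_{M,\phi}\Big\{I(M;G_n)+\sum_{t=1}^n\mathbb E\,\psi\big(\lambda\,(D_t-\phi_t(M,G_{t-1}))\big)\Big\},\qquad B(\mathcal E)=\frac1n\int_0^\infty\frac{C(\lambda)}{\lambda^2}\,d\lambda .$$
Thus $C(\lambda)$ is the cost of describing the loss differences at resolution $1/\lambda$. It is nondecreasing, and the empty message gives $C(\lambda)\le n\min\{1,\lambda^2\}$. By Lemma 2(c), the rate $I(M;G_n)$ bounds the SCMI $\sum_tI(M;U_t\mid G_{t-1})$ of the message.

### 3.2 Two-sided information-theoretic generalization bounds

**Theorem 2 (General converse).** For every learner, every $[0,1]$-valued loss, every experiment and every $\delta\in(0,1]$,
$$\frac{\delta}{780}\,\sup_{\lambda>0}\frac{C(\lambda)}{n\lambda}\ \le\ \Gamma_\delta\ \le\ \Gamma\ \le\ 20\,B.\tag{3}$$
Consequently,
$$\frac{\Gamma}{20}\ \le\ B\ \le\ 1560\,\Gamma\log\frac e\Gamma.\tag{4}$$

By (4), the bound $20B$ is nearly optimal on every instance and at every rate. Any bound that depends only on the learner and the supersample law, and that is valid for all environments producing this law, must be at least $\Gamma$. It can therefore improve on $B$ by at most a logarithmic factor. By (3), slight adaptivity is enough: if $C(1)$ is of order $n$, a mean squared bias of $\delta$ already produces a gap of order $\delta$.

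The first inequality in (3) is the main step. In a small random fraction of the rounds, we draw a sign $V_t$ that is correlated with the part of $D_t$ not yet predictable. The message $V^n$ is a causal code whose rate is a small multiple of its distortion. Revealing $\varepsilon_tV_t$ before round $t$ converts the correlation between $V_t$ and $D_t$ into a correlation between the selector and $D_t$. The difficulty is that earlier signs also reveal future selectors, which can cancel this gain. The rate bound shows that cancellation affects at most half of the distortion.

For binary losses the description can be made lossless. The *causal entropy* of a finite-valued sequence $Y$ is
$$K(Y)=\sum_{t=1}^nH(Y_t\mid G_{t-1},Y^{t-1}).$$
Also let $\vec I=\sum_tI(D^t;U_t\mid G_{t-1})$. In $\mathcal E_P$, this is the causally conditioned directed information $I(D^n\to U^n\,\|\,\widetilde Z^n)$ of [10, 11].

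**Theorem 3 (Converse for binary losses).** If the loss is binary, then for every experiment and every $\delta\in(0,1]$,
$$J\le\frac{6240\,n\,\Gamma_\delta}{\delta},\qquad J\le\vec I\le K(D),\qquad 2n\Gamma^2\le K(D)\le1560\,n\,\omega(\Gamma).$$

The logarithm in (4) cannot be removed by a better use of the curve $C$.

**Proposition 1 (Near-optimality of the logarithm).** For every integer $h\ge2$, there are a learner and two experiments with $n=\sum_{k=0}^hh^{4k}$ rounds such that their curves $C(\lambda)$ agree within a factor $9$ at every $\lambda$, while
$$\frac1{2340\,n}\le\Gamma(\mathcal E_{\rm link})\le\frac5{2n},\qquad \Gamma(\mathcal E_{\rm plain})\ge\frac h{4n}.$$

By (3), $B(\mathcal E_{\rm link})\ge B(\mathcal E_{\rm plain})/9\ge h/(720n)$. Since $h\asymp\log n/\log\log n$, the ratio $B/\Gamma$ can be at least a constant times $\log(1/\Gamma)/\log\log(1/\Gamma)$.

## 4 Application: Generalization under every adaptive process

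Lemma 1 turns these results into statements about ordinary processes.

**Theorem 4 (SCMI is necessary).** Let $g=\mathrm{Gap}(\mathcal A)$. For every bounded loss,
$$\frac g{40}\le\sup_PB(\mathcal E_P)\le1560\,\omega(g).$$
If the loss is binary and $J^\star=\sup_PJ(\mathcal E_P)$, then
$$\frac{J^\star}{6240\,n}\ \le\ g\ \le\ \sqrt{\frac{2J^\star}n}.\tag{5}$$

Both orders in (5) occur for $\mathcal Z=\{0,1\}$. The loss $\mathbf 1\{t\le k,\ z\ne Z_t\}$ has $g\le k/n$, and it has $J=(k/2)\log2$ on fair bits. The majority bit $W$ with loss $\mathbf 1\{z\neq W\}$ has $J^\star\le\log2$, and its gap on fair bits has order $n^{-1/2}$.

In [4], SCMI is bounded through the Littlestone dimension of a loss class under a pathwise realizability assumption. The next corollary replaces this sufficient condition by a necessary and sufficient one.

**Corollary 1 (Characterization).** For a sequence of learners $\mathcal A_n$ with binary losses, the following are equivalent, where (ii)–(iv) refer to $\mathcal E_P$ and are uniform over $P$.

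(i) $\mathrm{Gap}(\mathcal A_n)\to0$.

(ii) $J=o(n)$.

(iii) $\vec I=o(n)$.

(iv) $K(D)=o(n)$.

If the observation space is finite for each $n$, they are also equivalent to the following.

(v) A single randomized forecaster, given $(\widetilde Z^t,U^{t-1},D^{t-1})$, predicts $D_t$ with $o(n)$ expected mistakes in total, uniformly over $P$.

Condition (v) is a converse to Occam's razor for the given learner. Listing and correcting the forecaster's mistakes describes all the loss differences causally in $o(n)$ expected bits, with a code that does not depend on the process.

## 5 Application: Batch CMI and ensembles

Call a learner *symmetric* if $\ell_t=\ell$ and $\mathcal A$ is invariant under permutations of its input. Write $L_t=(L_t^+,L_t^-)$.

**Theorem 5 (Symmetric learners).** Let $\mathcal A$ be symmetric with a binary loss.

(a) In the batch experiment of any distribution,
$$2n\Gamma^2\ \le\ I(D^n;U^n\mid\widetilde Z^n)\ \le\ 120\,n\sqrt{\omega(\Gamma)}.$$

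(b) In every experiment,
$$\sum_{t=1}^nI(L_t^+;U_t\mid G_{t-1})\ \le\ K(L)\ \le\ \log2+4680\,n\,\omega(\mathrm{Gap}(\mathcal A)).$$
In the batch experiment, the evaluated CMI also satisfies $I(L^n;U^n\mid\widetilde Z^n)\le3\sqrt{nK(L)}$.

Part (a) identifies what the batch CMI of the loss differences measures. Consider a collector who sees the pool of pairs, holds a private seed, and selects one member of each pair in turn, so that the selectors look uniform to an observer without the seed. The CMI is $o(n)$ exactly when the learner generalizes against all such collectors. Part (b) extends the converse to the one-coordinate SCMI used in the main theorems of [4].

Causal entropy is subadditive, which yields a statement that involves no information measure.

**Corollary 2 (Closure under ensembles).** Let $\mathcal A_1,\dots,\mathcal A_k$ be symmetric learners that output classifiers $W_j:\mathcal X\to\{0,1\}$, scored by zero–one loss. For a fixed $\Phi:\mathcal X\times\{0,1\}^k\to\{0,1\}$, let $\mathcal A$ run them on the same data and output $x\mapsto\Phi(x,W_1(x),\dots,W_k(x))$. Then
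$$\mathrm{Gap}(\mathcal A)\le100\Big(\frac kn+\sum_{j=1}^k\omega(\mathrm{Gap}(\mathcal A_j))\Big)^{1/2}.$$

The i.i.d. analogue fails completely.

**Proposition 2.** For $n\ge2$, there are two symmetric classification learners whose absolute gap is at most $1/n$ under every i.i.d. process, but whose exclusive-or has gap $1$ under some i.i.d. process.

## 6 Related Work

The sequential supersample, the holdout risk and Theorem 1 come from [4], and loss differences were introduced into CMI bounds in [9]. The closest converses are those of [7–9], which characterize the risk of interpolating learners on i.i.d. data. Hanneke and Wang [12] transform an accurate realizable learner into a different learner with small evaluated CMI. Alabdulmohsin [13] characterizes generalization for all bounded losses simultaneously by a variational information. We keep both the learner and the loss fixed and vary the environment. This is consistent with the negative results of [5, 6], which concern the gap under i.i.d. sampling itself.

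At the level of hypothesis classes, the Littlestone dimension characterizes uniform convergence under adaptive sampling [14, 15] and learnability under general processes [16]. The risk in [16] is the same average of conditional risks as here. These results do not decide whether a given algorithm generalizes.

Our upper bound adapts chained and lossy information bounds [17–19], with the truncated quadratic distances used for Bernoulli processes [20]. Decoders with causal side information appear in source coding with feed-forward [21]. Liu [22] proved that a rate–distortion integral characterizes the largest correlation between a Gaussian process and an index with a prescribed law. Zadik [23] and Liu and Zadik [24] developed Bayesian proofs for Gaussian and Bernoulli processes.

Our lower bound shares with [23, 24] the idea of observing an unknown vector through a noisy channel, and its comparison of rate with causal prediction error is in the spirit of Duncan's theorem [25]. The additional difficulty is that the signs to be correlated with the losses are the selectors, which are themselves inputs to the learner. Proposition 1 shows that the constant-factor equivalence of [22, 24] does not carry over to our setting.

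## 7 Conclusion and Limitations

Under adaptive sampling, low information is necessary for generalization as well as sufficient, and a single information functional determines the hidden gap of every learner up to a logarithm.

The converse concerns the worst environment consistent with the data. It does not say that a learner with large information overfits under the nominal process. The environments we construct make some rounds deterministic, so they do not cover designs that enforce a minimum exploration probability in every round. For randomized learners, Theorem 2 applies to the mean loss, and the results for binary losses require the random seed to be fixed. Finally, our bounds are in expectation, and their constants are not optimized.

---

**Appendix organization.** Appendix A proves Lemma 1 and Theorems 2 and 3. Appendix B proves the results of Sections 4 and 5. Appendix C proves Proposition 1.

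## A Proofs for the general converse

### A.1 Information inequalities and realization

The sequence $G$ is itself a hidden history, with $b_t=0$. Let $\mathrm{kl}(x)$ be the relative entropy of a sign with mean $x$ with respect to a fair sign.

**Lemma 2.** Let $F$ be a hidden history.

(a) $x^2/2\le\mathrm{kl}(x)\le x^2$ for $x\in[-1,1]$.

(b) For every bounded random variable $X$ and every $\lambda>0$,
$$|\mathbb E[(\varepsilon_t-b_t)X]|\le\frac{I(X;U_t\mid F_{t-1})}\lambda+\frac\lambda2\,\mathbb EX^2 .$$

(c) For every finite-valued $M$, $\sum_tI(M;U_t\mid F_{t-1})\le I(M;F_n)$.

(d) For every finite-valued sequence $Y$, $\sum_tI(Y^t;U_t\mid F_{t-1})\le K(Y)$.

*Proof.* Part (a) is Pinsker's inequality together with $\mathrm{KL}\le\chi^2$.

For (b), apply the Donsker–Varadhan inequality, conditionally on $F_{t-1}$, to $\pm\lambda(\varepsilon_t-b_t)X-\lambda^2X^2/2$. Under the product of the conditional marginals, its exponential moment is at most one by Hoeffding's lemma.

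Since $F_t$ determines $(F_{t-1},U_t)$, we have $I(M;U_t\mid F_{t-1})\le I(M;F_t)-I(M;F_{t-1})$. Summing gives (c). For the same reason,
$$I(Y^t;U_t\mid F_{t-1})\le H(Y_t\mid F_{t-1},Y^{t-1})+H(Y^{t-1}\mid F_{t-1})-H(Y^t\mid F_t).$$
The last two terms telescope to a nonpositive number, and the first is at most $H(Y_t\mid G_{t-1},Y^{t-1})$. This proves (d). ∎

*Proof of Lemma 1.* Let $\xi=(\xi_0,\dots,\xi_n)$ consist of independent uniform variables. Generate $F_0$ from $\xi_0$. In round $t$, draw $Z_t$ from $\mathrm{Law}(Z_t\mid F_{t-1})$ using fresh randomness. Then generate $F_t$ from $\mathrm{Law}(F_t\mid F_{t-1},Z_t)$ as a measurable function of $(F_{t-1},Z_t,\xi_t)$. By induction, this reproduces the law of $(F,Z^n)$.

For fixed $\xi$, the variable $F_{t-1}$ is a function of $Z^{t-1}$. Hence $P_t^\xi(\cdot\mid Z^{t-1})=\mathrm{Law}(Z_t\mid F_{t-1})$ defines a process, and averaging its gap over $\xi$ gives (2). This proves the identity and the first inequality. The second inequality holds because (1) and (2) give $\mathrm{Err}(P)=2\,\mathrm{Err}(G)$ in $\mathcal E_P$. ∎

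### A.2 Proof of the lower bound in Theorem 2

The covariances in (2) may cancel. An environment can remove the unwanted ones by deciding the corresponding selectors in advance.

**Lemma 3.** Let $F$ be a hidden history, let $c_t=\mathrm{Cov}(\varepsilon_t,D_t\mid F_{t-1})$, and let $T_t\in\{0,1\}$ be a function of $F_{t-1}$. There is a hidden history $F'$, whose bias equals $b_t$ on $\{T_t=0\}$, such that
$$|\mathrm{Err}(F')|\ge\frac1{4n}\sum_{t=1}^n\mathbb E[T_t|c_t|].$$

*Proof.* Define $F^\pm_{t-1}=(F_{t-1},\ \varepsilon_t\mathbf 1\{T_t=1,\ \pm c_t<0\})$ and $F_n^\pm=F_n$. Since $F_t$ determines $F^\pm_{t-1}$, both sequences are hidden histories. Where the selector is revealed, the conditional covariance becomes zero. Elsewhere, the covariance and the bias are unchanged. By (2),
$$\mathrm{Err}(F^+)-\mathrm{Err}(F^-)=\frac1{2n}\sum_{t=1}^n\mathbb E[T_t|c_t|],$$
so one of the two histories has the required gap. ∎

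Fix $\lambda>0$ and put $\rho=\delta/16$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Step 1: the message.** We define $V_1,\dots,V_n\in\{-1,0,1\}$ recursively. Put $\Lambda_t=(G_{t-1},V^{t-1})$. The map $m\mapsto\mathbb E[\mathrm{clip}(\lambda(D_t-m))\mid\Lambda_t]$ is continuous and nonincreasing. It is nonnegative at $-1$ and nonpositive at $1$. Let $m_t$ be its smallest zero in $[-1,1]$, which is a measurable function of $\Lambda_t$. Set
$$r_t=D_t-m_t,\qquad X_t=\mathrm{clip}(\lambda r_t),\qquad N=\sum_{t=1}^n\mathbb EX_t^2\le n .$$
By construction, $\mathbb E[X_t\mid\Lambda_t]=0$. Given $(G_n,V^{t-1})$, draw $V_t$ according to
$$\Pr(V_t=0)=1-\rho,\qquad \Pr(V_t=\pm1)=\frac\rho2\Big(1\pm\frac{X_t}2\Big).$$
In particular, the event $\{V_t\neq0\}$ is independent of $(G_n,V^{t-1})$.

**Step 2: rate and bias.** Compare the conditional law of $V^n$ with the product law whose factors give masses $(\rho/2,1-\rho,\rho/2)$ to $(-1,0,1)$. The chain rule and Lemma 2(a) give
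$$I(V^n;G_n)\le\rho\sum_{t=1}^n\mathbb E\,\mathrm{kl}(X_t/2)\le\frac{\rho N}4 .$$
The message $V^n$ with decoders $m_t$ is a causal code, and $\psi(\lambda r_t)=X_t^2$. Therefore
$$C(\lambda)\le\Big(1+\frac\rho4\Big)N\le\frac{65}{64}N.\tag{6}$$
Let $\beta_t=\mathbb E[\varepsilon_t\mid\Lambda_t]$. Since $U_t$ is uniform given $G_{t-1}$, parts (a) and (c) of Lemma 2 give
$$\sum_{t=1}^n\mathbb E\beta_t^2\le2\sum_{t=1}^nI(V^{t-1};U_t\mid G_{t-1})\le2I(V^n;G_n)\le\frac{\rho N}2.\tag{7}$$

**Step 3: the covariance in one round.** Put $S_t=\varepsilon_tV_t$, $F_{t-1}=(\Lambda_t,S_t)$ and $F_n=(G_n,V^n)$. This is a hidden history, because $(G_t,V^t)$ determines $F_{t-1}$. Let $c_t$ be its conditional covariances.

Fix $t$, drop it from the notation, and use primes for conditioning on $\Lambda_t$ and on $\{V_t\ne0\}$. Under this conditioning, $V$ has mean $X/2$ given $G_n$. Hence $\mathbb E'V=0$, while $\mathbb E'\varepsilon=\beta$. Define
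$$\gamma=\mathbb E'[Vr]=\tfrac12\mathbb E'[|X||r|],\qquad a=\mathbb E'S=\tfrac12\mathbb E'[\varepsilon X],\qquad \kappa=\mathbb E'[Sr]=\tfrac12\mathbb E'[\varepsilon Xr],\qquad \mu=\mathbb E'r .$$
Since $V=S\varepsilon$ and $m$ is fixed, we have $Sc=\mathrm{Cov}'(V,r\mid S)$. For $s=\pm1$, the identity $\mathbf 1\{S=s\}=(1+s\varepsilon V)/2$ gives
$$\mathbb E'[V\mathbf 1\{S=s\}]=\frac{s\beta}2,\qquad \mathbb E'[r\mid S=s]=\frac{\mu+s\kappa}{1+sa}.$$
It follows that
$$\mathbb E'[Sc]=\gamma-\sum_{s=\pm1}\frac{s\beta}2\cdot\frac{\mu+s\kappa}{1+sa}=\gamma-\beta\,\frac{\kappa-a\mu}{1-a^2}.$$
Here $|a|\le1/2$ and $|\kappa|\le\gamma$. Because $|X|$ is a nondecreasing function of $|r|$, Chebyshev's association inequality gives $|a\mu|\le\frac12\mathbb E'|X|\,\mathbb E'|r|\le\gamma$. Thus
$$\mathbb E'|c|\ge\gamma\Big(1-\frac{8|\beta|}3\Big).$$
Finally, $|X|\le\lambda|r|$ implies $\gamma\ge\mathbb E'X^2/(2\lambda)$. We conclude that
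$$\mathbb E'|c_t|\ge\frac{\mathbb E[X_t^2\mid\Lambda_t]}{6\lambda}\,\mathbf 1\{|\beta_t|\le1/4\}.\tag{8}$$

**Step 4: conclusion.** By (7) and Markov's inequality,
$$\sum_t\Pr(|\beta_t|>1/4)\le8\rho N\le N/2.$$
Take $T_t=\mathbf 1\{S_t\neq0\}$. Since $X_t^2\le1$, inequality (8) gives
$$\sum_{t=1}^n\mathbb E[T_t|c_t|]\ge\frac\rho{6\lambda}\Big(N-\frac N2\Big)=\frac{\rho N}{12\lambda}.$$
Lemma 3 and (6) now give a hidden history $F'$ with
$$|\mathrm{Err}(F')|\ge\frac{\delta N}{768\,n\lambda}\ge\frac{\delta\,C(\lambda)}{780\,n\lambda}.$$
Its bias equals $\beta_t$ on $\{T_t=0\}$. By (7), its expected squared biases sum to at most $\rho n+\rho N/2\le\delta n$. Hence $F'$ is admissible for $\Gamma_\delta$. ∎

### A.3 Proof of the remaining inequalities in Theorem 2

Fix a hidden history $F$ and integers $k_0<0<k_1$. For $k_0<k\le k_1$, take any causal code $(M_k,\phi_{k,t})$. At level $k_0$, take the empty message and $\phi_{k_0,t}=0$. Draw the messages independently of each other and of $F_n$, given $G_n$. Write
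$$r_{k,t}=D_t-\phi_{k,t},\qquad \psi_{k,t}=\psi(2^kr_{k,t}),\qquad A_k=I(M_k;G_n)+\sum_{t=1}^n\mathbb E\psi_{k,t}.$$

**Increments.** Let $\Delta_{k,t}$ be the projection of $\phi_{k,t}-\phi_{k-1,t}$ onto $[-3\cdot2^{-k},3\cdot2^{-k}]$. Then
$$4^k\Delta_{k,t}^2\le9(\psi_{k,t}+\psi_{k-1,t}).$$
This is clear if either $\psi$ equals one, and otherwise follows from $(x+2y)^2\le5(x^2+y^2)$.

The increment is a function of $(M_k,M_{k-1},F_{t-1})$, and conditional independence gives $I(M_k,M_{k-1};F_n)\le I(M_k;G_n)+I(M_{k-1};G_n)$. Parts (b) and (c) of Lemma 2, with $\lambda=2^{k-1}$, yield
$$\Big|\sum_{t=1}^n\mathbb E[(\varepsilon_t-b_t)\Delta_{k,t}]\Big|\le\frac94\,2^{-k}(A_k+A_{k-1}).\tag{9}$$

**Remainder.** Fix $t$, and let $\tau$ be the first level with $|r_{\tau,t}|>2^{-\tau}$, if there is one. Then $\tau>k_0$, and no increment below level $\tau$ is changed by the projection. The remainder $D_t-\sum_k\Delta_{k,t}$ therefore has absolute value at most
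$$|r_{\tau-1,t}|+\sum_{k\ge\tau}3\cdot2^{-k}\le8\cdot2^{-\tau}.$$
If there is no such level, its absolute value is at most $2^{-k_1}$. Since $\psi_{\tau,t}=1$, in both cases
$$\Big|D_t-\sum_k\Delta_{k,t}\Big|\le2^{-k_1}+8\sum_k2^{-k}\psi_{k,t}.\tag{10}$$

Combining (9), (10) and $|\varepsilon_t-b_t|\le2$, we obtain
$$2n\,|\mathrm{Err}(F)|\le2^{1-k_1}n+\Big(\frac{27}8+16\Big)\sum_{k=k_0}^{k_1}2^{-k}A_k .$$
Here $2^{-k_0}A_{k_0}\le2^{k_0}n$. Optimize the codes, and then let $k_0\to-\infty$ and $k_1\to\infty$. Monotonicity of $C$ gives $2^{-k}C(2^k)\le2\int_{2^k}^{2^{k+1}}C(\lambda)\lambda^{-2}d\lambda$. Hence $|\mathrm{Err}(F)|\le20B$, which completes (3).

For (4), put $\sigma=\sup_\lambda C(\lambda)/(n\lambda)\le1$. If $\sigma=0$, then $B=0$. Otherwise,
$$B\le\int_0^\sigma d\lambda+\int_\sigma^{1/\sigma}\frac\sigma\lambda\,d\lambda+\int_{1/\sigma}^\infty\frac{d\lambda}{\lambda^2}=2\,\omega(\sigma).$$
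Note that $\Gamma\le1$ by (2). If $\sigma\le\Gamma$, then $\omega(\sigma)\le\omega(\Gamma)$. Otherwise $\Gamma<\sigma\le780\,\Gamma$ by (3), and so $\omega(\sigma)\le780\,\omega(\Gamma)$. ∎

### A.4 Proof of Theorem 3

Data processing and Lemma 2(d) give $J\le\vec I\le K(D)$. For any hidden history and any $\lambda>0$, parts (b) and (d) give $2n|\mathrm{Err}(F)|\le K(D)/\lambda+n\lambda/2$. Optimizing $\lambda$ yields $2n\Gamma^2\le K(D)$.

For the converses, take a causal code whose cost at $\lambda=2$ is $A\le n$. Round its decoder to a nearest value $\widehat D_t\in\{-1,0,1\}$, and let $p_t=\Pr(\widehat D_t\ne D_t)$. A rounding error forces $|D_t-\phi_t|\ge1/2$, so
$$I(M;G_n)+\sum_tp_t\le A .$$
We may take $A$ arbitrarily close to $C(2)$, and (3) gives $C(2)\le1560\,n\Gamma_\delta/\delta$.

**The bound on $J$.** Write $R_t=\mathbb E[\varepsilon_t\mid D_t,M,G_{t-1}]=f_t(D_t,M,G_{t-1})$ with $|f_t|\le1$, and put $\bar R_t=\mathbb E[\varepsilon_t\mid M,G_{t-1}]$. Conditional expectation minimizes squared error, so
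$$\mathbb E(R_t-\bar R_t)^2\le\mathbb E\big(R_t-f_t(\widehat D_t,M,G_{t-1})\big)^2\le4p_t .$$
Using both sides of Lemma 2(a),
$$I(D_t;U_t\mid G_{t-1})\le\mathbb E\,\mathrm{kl}(R_t)\le\mathbb E\bar R_t^2+4p_t\le2I(M;U_t\mid G_{t-1})+4p_t .$$
Summing and applying Lemma 2(c) gives $J\le4A$, which proves the bound on $J$.

**The bound on $K(D)$.** The chain rule gives $\sum_tI(M;D_t\mid G_{t-1},D^{t-1})\le I(M;G_n)$. Fano's inequality gives $H(D_t\mid M,G_{t-1})\le p_t\log(2e/p_t)$. The last function is concave and increasing on $[0,1]$, so
$$K(D)\le A+A\log(2en/A)=A\log(2e^2n/A).$$
The right side increases with $A\le n$. If $1560\,\Gamma\le1$, letting $A\downarrow C(2)$ gives $K(D)\le1560\,n\,\omega(\Gamma)$. Otherwise this bound exceeds $n\log3$ and is trivial. ∎

## B Proofs for the applications

### B.1 Proofs of Theorem 4 and Corollary 1

Theorem 4 follows by combining Lemma 1 with (4), with the first inequality of Theorem 3, and with Theorem 1.

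In Corollary 1, Lemma 1 and Theorem 3 give (i)⇒(iv)⇒(iii)⇒(ii), and Theorem 1 gives (ii)⇒(i). A forecaster with $m$ expected mistakes gives $K(D)\le m\log(2en/m)$ by Fano's inequality, so (v)⇒(iv).

For (i)⇒(v), let $\mathcal Z$ be finite. The laws of $(\widetilde Z^n,U^n)$ under which each $U_t$ is uniform given $(\widetilde Z^t,U^{t-1})$ form a polytope. Each is an experiment, and every $\mathcal E_P$ is among them. A probability vector $p$ satisfies $1-\max_ip_i\le H(p)$. For each such law, the Bayes forecaster therefore makes at most
$$K(D)\le1560\,n\,\omega(\mathrm{Gap}(\mathcal A_n))$$
expected mistakes. There are finitely many deterministic forecasters, and the expected number of mistakes is linear in the law. By von Neumann's minimax theorem, one mixture of forecasters achieves the same bound on the whole polytope. ∎

### B.2 Proof of Theorem 5

**Batch entropies.** Let $Y$ be $D$ or $L$ in the batch experiment, and write $K=K(Y)$. Since $Y^n$ is a function of $(\widetilde Z^n,U^n)$, we have $I(Y^n;U^n\mid\widetilde Z^n)=H(Y^n\mid\widetilde Z^n)\ge K$. We claim that
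$$H(Y^n\mid\widetilde Z^n)\le3\sqrt{nK}.\tag{11}$$
If $K\ge n$, this holds because $Y_t$ takes at most four values. Suppose $K<n$, and let $h_t=H(Y_t\mid\widetilde Z^n,U^{t-1},Y^{t-1})$.

By symmetry of the learner, the triples $(\widetilde Z_t,U_t,Y_t)$ are exchangeable. Thus $H(Y_t\mid\widetilde Z^n,U^s,Y^s)=h_{s+1}$ for every $t>s$. In particular, $h_t$ is nonincreasing, so $h_{s+1}\le K/(s+1)$. For $s<n$,
$$H(Y^n\mid\widetilde Z^n)\le H(U^s,Y^s\mid\widetilde Z^n)+(n-s)h_{s+1}\le K+s\log2+\frac{nK}{s+1}.$$
Taking $s=\lfloor\sqrt{nK}\rfloor$ proves (11). With Theorem 3, this gives part (a) and the last claim of part (b).

**Individual losses.** The first inequality of (b) follows from Lemma 2(d). For the second, we use symmetry to compare observations from adjacent rounds. For $t\ge2$, put $E_t=L_t^+-\ell(W,Z_{t-1})$. The pair $L_t$ is determined by $(D_t,E_t,G_{t-1},L^{t-1})$, so
$$K(L)\le\log2+K(D)+\sum_{t=2}^nH(E_t\mid G_{t-1},L^{t-1}).\tag{12}$$

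Let $\mathcal T$ be the set of even integers in $[2,n]$, or the set of odd ones. Form a new experiment by replacing rounds $t-1$ and $t$ for each $t\in\mathcal T$.

- The new round $t-1$ has row $(Z_{t,0},Z_{t-1})$, selector $U_t$ and conditioning variable $G_{t-1}$. It selects one of $Z_t$ and $Z_{t-1}$.
- The new round $t$ has both entries equal to the other of these two observations. It has an independent dummy selector and conditioning variable $G_t$.

Other rounds are unchanged, and past dummy selectors are appended to all conditioning variables.

The new sample is a permutation of $Z^n$, so $W$ is unchanged. For $t\in\mathcal T$, the loss difference in the new round $t-1$ is $E_t$, and all earlier loss differences are functions of $(G_{t-1},L^{t-1})$. The dummy selectors are independent of the original experiment. Hence $\sum_{t\in\mathcal T}H(E_t\mid G_{t-1},L^{t-1})$ is at most the causal entropy of the loss differences in the new experiment.

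By Theorem 3 and Lemma 1, this entropy is at most $1560\,n\,\omega(\mathrm{Gap}(\mathcal A))$, and so is $K(D)$. Substituting both choices of $\mathcal T$ into (12) proves (b). ∎

### B.3 Proofs of Corollary 2 and Proposition 2

*Proof of Corollary 2.* Fix a process. Let $Y_t$ collect the loss pairs $L_t^{(1)},\dots,L_t^{(k)}$ of the $k$ learners. The row and $Y_t$ determine all predictions on that row, and hence the loss difference of the ensemble. Lemma 2(d) and subadditivity of entropy give
$$J\le K(Y)\le\sum_jK(L^{(j)}).$$
The result follows from Theorem 5(b) and Theorem 1. ∎

*Proof of Proposition 2.* Let $\mathcal X=\mathbb R$, with training features $X_1,\dots,X_n$. Define
$$W_1(x)=\#\{i:X_i<x\}\bmod2,\qquad W_2(x)=\#\{i:X_i\le x\}\bmod2 .$$
The loss of a classifier $w$ at $(x,y)$ is $(1-(-1)^{y+w(x)})/2$.

With $p=\Pr(X<x)$, the mean of $(-1)^{W_1(x)}$ is $(1-2p)^n$ at a fresh point and $(1-2p)^{n-1}$ at a training point. With $p=\Pr(X>x)$, the corresponding means for $W_2$ are $(2p-1)^n$ and $-(2p-1)^{n-1}$. In both cases the absolute gap is at most $\mathbb E[p\,|1-2p|^{n-1}]$, where $p$ is evaluated at a random feature.

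This random variable $p$ is stochastically dominated by a uniform variable on $[0,1]$. Moreover,
$$p\,|1-2p|^{n-1}\le\frac1{2n}+(2p-1)_+^{n-1}.$$
The last term is increasing in $p$ and has integral $1/(2n)$, so both gaps are at most $1/n$.

If the features have no atoms and every label is $1$, the exclusive-or equals $1$ exactly on the training points. Its training error is $0$ and its risk is $1$. ∎

## C Proof of Proposition 1

**Construction.** Let $q=h^4$. Identify the rounds with the nodes of the complete $q$-ary tree of depth $h$ in postorder, so that each node immediately follows its last child and the root comes last. Give the nodes independent fair signs $y_v$, independent of the selectors. Put $a_v=q^{-k}$ at depth $k\ge1$, and $a_v=0$ at the root.

Row $t$ is $((0,x_t),(1,x_t))$, and $G_{t-1}=(x^t,U^{t-1})$. In both experiments $x_n=y$, and the learner outputs $y$. In the round of $v$, its loss at $(u,x)$ is $(1+(-1)^ua_vy_v)/2$. Hence $D_v=a_vy_v$.

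In $\mathcal E_{\rm plain}$, the variables $x_t$ with $t<n$ are constant. In $\mathcal E_{\rm link}$, the row following the round of $v$ reveals the *link* $y_vy_{\mathrm{parent}(v)}$. We write $G_v$ and $F_v$ for the conditioning variables just before the selector of $v$.

**The curves.** Put $f_k(\lambda)=q^k\min\{1,\lambda^2q^{-2k}\}$. Consider the code that sends the signs at all depths with $q^k\le\lambda$ and decodes zero elsewhere. It gives
$$C_{\rm link}(\lambda)\le C_{\rm plain}(\lambda)\le\sum_{k=1}^hf_k(\lambda)\le3\max_kf_k(\lambda).$$

Conversely, fix a depth $k\ge1$ and a code for $\mathcal E_{\rm link}$. At depth $k$, the sign $y_v$ is fair given $G_v$ and the earlier signs of that depth. Indeed, negating the subtree of $v$ preserves all these variables. Let $p_v$ be the probability that the sign of the decoder differs from $y_v$, and let $h_2$ be binary entropy. The chain rule and Fano's inequality give $I(M;G_n)\ge\sum_v(\log2-h_2(p_v))$, where the sum is over depth $k$.

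If $\lambda\ge q^k$, each wrong sign has distortion one. The cost is then at least
$$\sum_v\big(\log2-h_2(p_v)+p_v\big)\ge q^k\log\frac2{1+e^{-1}}\ge\frac{q^k}3 .$$
The definition of $C$ also gives $C(\theta\lambda)\ge\theta^2C(\lambda)$ for $\theta\le1$. Hence $C_{\rm link}\ge\max_kf_k/3$, and the curves agree within a factor $9$. Taking $\lambda=q$ in (3) gives $\Gamma(\mathcal E_{\rm link})\ge1/(2340n)$.

**The plain experiment.** Let $F_v$ consist of $G_v$, the signs of earlier nodes, and $\varepsilon_vy_v$. For a nonroot node, the selector remains fair, and the conditional covariance has absolute value $a_v$. Lemma 3 gives $\Gamma(\mathcal E_{\rm plain})\ge\sum_va_v/(4n)=h/(4n)$.

**The linked experiment.** Fix any hidden history, and put
$$g_v=\mathbb E\big|\mathrm{Cov}(\varepsilon_v,y_v\mid F_v)\big|,\qquad\alpha_v=\mathbb E\big|\mathbb E[y_v\mid F_v]\big|.$$
We claim that a node $w$ with children $v_1,\dots,v_q$, listed in time order, satisfies
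$$\sum_{i=1}^qg_{v_i}\le2\sum_{i=1}^q(\alpha_w-\alpha_{v_i})+3q^{3/4}.\tag{13}$$

Let $e_i=y_{v_i}y_w$ be the links and put $v_{q+1}=w$. Define the martingale
$$Y_i=\mathbb E[y_w\mid F_{v_i},e_1,\dots,e_q],\qquad 1\le i\le q+1.$$
Its expected squared increments sum to at most one. Since $F_w$ determines the links, $\mathbb E|Y_i|\le\mathbb E|Y_{q+1}|=\alpha_w$.

Let $\eta_i$ be $\varepsilon_{v_i}-b_{v_i}$ multiplied by the sign of $\mathrm{Cov}(\varepsilon_{v_i},y_{v_i}\mid F_{v_i})$. Let $s_i$ be the sign of $\mathbb E[y_{v_i}\mid F_{v_i}]$. We take the sign of zero to be $+1$. The variables $s_i\eta_i$ are martingale differences for $F$, with second moment at most $1$ and absolute value at most $2$. Moreover,
$$g_{v_i}=\mathbb E[\eta_ie_iy_w]=\mathbb E[\eta_ie_iY_{i+1}].$$

Split the indices into $\sqrt q$ consecutive blocks of length $\sqrt q$, and let $i^\circ$ be the first index in the block of $i$. Decompose
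$$e_iY_{i+1}=e_i(Y_{i+1}-Y_i)+\big(e_iY_i-s_i|Y_i|\big)+s_i\big(|Y_i|-|Y_{i^\circ}|\big)+s_i|Y_{i^\circ}|.$$
We multiply by $\eta_i$, take expectations and sum over $i$. The four terms are bounded as follows.

1. The first contributes at most $\sqrt q$ by Cauchy–Schwarz.
2. The second has absolute value $|Y_i|-s_ie_iY_i$, and $\mathbb E[s_ie_iY_i]=\mathbb E[s_iy_{v_i}]=\alpha_{v_i}$. It contributes at most $2\sum_i(\alpha_w-\alpha_{v_i})$.
3. Let $d_j$ be the sum of the expected squared increments of $Y$ in block $j$. The third contributes at most $\sqrt q\sum_j\sqrt{d_j}\le q^{3/4}$.
4. The fourth contributes at most $\mathbb E\big|\sum_{i\in\text{block}}s_i\eta_i\big|\le q^{1/4}$ in each block, and hence at most $q^{3/4}$ in total.

This proves (13).

Let $\bar\alpha_k$ be the average of $\alpha_v$ at depth $k$. Summing (13) over the nodes $w$ of depth $k-1$ gives
$$\sum_{v\text{ at depth }k}a_vg_v\le2(\bar\alpha_{k-1}-\bar\alpha_k)+3q^{-1/4}.$$
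Since $q^{-1/4}=1/h$, summing over $k=1,\dots,h$ gives $\sum_va_vg_v\le5$. By (2), $\Gamma(\mathcal E_{\rm link})\le5/(2n)$. ∎
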